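# The exact cost of competing with the best taper in functional data testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tapered quadratic forms $\sum_{j\le p}w_j\|\boldsymbol Y_{n,j}\|^2$ are natural statistics for a functional linear hypothesis, but the best weights depend on the unknown alternative. This article determines how many more observations a single test needs in order to detect everything that the best taper detects. The components are independent and Gaussian with known variances, $p\to\infty$, and the alternative is unrestricted. At fixed level $\alpha$ and power $\beta>\alpha$, the smallest possible factor in sample size is asymptotic to $z^{-1/2}(c^{-1}\log p)^{1/4}$, where $z=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$ and $c$ is the value of a convex variational problem. For the class of all non-increasing tapers, $1.12\le c\le 2.12$. Every fixed taper needs a factor of order at least $(\log p)^{1/2}$, and the adaptive Neyman test at least $(\log p/\log\log p)^{1/2}$. The optimum is attained by a Bayes factor. Asymptotically, at every alternative, that test also needs no more observations than the adaptive Neyman test, and at most a constant multiple of those needed by Spitzner's taper $w_j=j^{-1/2}$.

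## 1. Introduction

After Fourier decomposition and standardization, a linear hypothesis about $n$ replications of a functional linear model is commonly studied through the discrete model

$$\boldsymbol Y_{n,j}=\boldsymbol\theta_j+n^{-1/2}\boldsymbol e_j,\qquad j=1,\dots,p, \tag{1.1}$$

in which the null hypothesis is that every $\boldsymbol\theta_j\in\mathbb R^\nu$ vanishes. Here $\nu$ is fixed and the $\boldsymbol e_j$ are independent standard Gaussian vectors. A test based on *tapering* rejects for large values of

$$Q_w=n\sum_{j=1}^p w_j\|\boldsymbol Y_{n,j}\|^2,\qquad w_1\ge\dots\ge w_p\ge0. \tag{1.2}$$

Spitzner (2008) studies the choice of these weights. He shows that $w_j=j^{-1/2}$, which defines his statistic $Q^{OPT}$, has the best adaptive rate over Sobolev classes that a taper can have. That rate has $\log n$ where the adaptive-minimax rate of Spokoiny (1996) has $\log\log n$. The adaptive Neyman test of Fan (1996), which scans over truncation points, attains the better rate (Fan, Zhang, and Zhang, 2001). In Spitzner's simulations against smooth alternatives, however, $Q^{OPT}$ outperforms the adaptive Neyman test, and a taper tuned to the alternative does better still.

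This suggests taking as the benchmark the best taper *for the alternative at hand*. Fix $0<\alpha<\beta<1$ and a class of tapers, and let $\beta^*(\boldsymbol\theta)$ be the supremum, over that class, of the power at $\boldsymbol\theta$ of the size-$\alpha$ test based on $Q_w$. The *price* of a level-$\alpha$ test $\phi$ is

$$\mathcal R_p(\phi)=\inf\{r>0:\ E_{\boldsymbol\theta}\phi\ge\beta\ \text{ whenever }\ \beta^*(\boldsymbol\theta/\sqrt r)\ge\beta\}. \tag{1.3}$$

The condition says that $\phi$ detects with $n$ replications whatever some taper detects with $n/r$. No smoothness or shape is assumed of $\boldsymbol\theta$.

The main result is that, as $p\to\infty$,

$$\inf_\phi\mathcal R_p(\phi)\sim z^{-1/2}\Big(\frac{\log p}{c_K}\Big)^{1/4},\qquad z=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta). \tag{1.4}$$

It holds for the class of all tapers (1.2). More generally, it holds for the non-negative combinations of dilations of a monotone window $K$ satisfying a mild decay condition. The constant $c_K$ is defined in (3.6), and the limiting maximin power function is obtained as well. No relation between $p$ and $n$ is required.

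Neither a fixed taper nor the adaptive Neyman test attains even the order in (1.4). The test that attains (1.4) is a formal Bayes test, a property Spitzner puts forward as an attraction of tapering. It is asymptotically at least as efficient as the adaptive Neyman test at every alternative, and infinitely more efficient at some. In particular, it retains the adaptive-minimax rate wherever the adaptive Neyman test has it.

In estimation, the best monotone weights can be imitated at asymptotically no cost (Cavalier and Tsybakov, 2001). In testing, sharp adaptation has been studied over smoothness classes (Ingster and Suslina, 2003; Ji and Nussbaum, 2012). The oracle inequalities of Baraud, Huet, and Laurent (2003) and Fromont and Laurent (2006) compare a test with the best single member of a list. Gretton *et al.* (2012) and Kübler *et al.* (2020) propose ways to learn a non-negative combination of kernel statistics.

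The closest precedent for the exponent $1/4$ is due to Wei, Wainwright, and Guntuboyina (2019). They show that the minimax radius for testing a Gaussian mean against the monotone cone in $\mathbb R^p$ has order $(\log p)^{1/4}$. In the present problem the monotonicity belongs to the competing tests, and the signal is arbitrary. The distinction matters at the precision of (1.4): Proposition 4.3 shows that alternatives with decreasing amplitudes are strictly easier than the least favorable ones.

Several ideas in the proofs are borrowed. Sharp Gaussian limits are obtained by minimizing a Hilbert norm over priors, following Ingster and Suslina (2003). Zheng and Wang (2027) use a separating vector for the same exponential kernel to treat general Gaussian detection problems up to constant factors. Likelihood ratios are averaged over a nuisance index in Andrews and Ploberger (1994) and Aerts, Claeskens, and Hart (2004). Adding a term that is negligible under the null hypothesis is the power-enhancement device of Fan, Liao, and Yao (2015). The main new step is Lemma 3.3, which turns the variational problem into one finite mixture that works against all alternatives, with arbitrarily small loss in the constant.

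### 1.1. Organization

Section 2 sets up the classes of tapers and evaluates their power. Section 3 constructs the Bayes tests and proves (1.4). Section 4 compares them with existing tests and bounds the constant. Section 5 discusses limitations.

## 2. Tapers and their asymptotic framework

### 2.1. Notation and classes of tapers

Write $X_j=\sqrt n\,\boldsymbol Y_{n,j}=\mu_j+e_j$, so that $n$ enters only through $\mu=\sqrt n\,\boldsymbol\theta$. Set

$$L=\log p,\quad b=\sqrt{2\log L},\quad S=[9\log L,\ L-9\log L],\quad z_\alpha=\Phi^{-1}(1-\alpha),$$

$$m_j=\frac{\|\mu_j\|^2}{\sqrt{2\nu}},\qquad Z_k=\sum_{j\le k}\frac{\|X_j\|^2-\nu}{\sqrt{2\nu k}},\qquad f_k=E_\mu Z_k=\frac1{\sqrt k}\sum_{j\le k}m_j,\qquad f^*=\max_{k\le p}f_k .$$

The adaptive Neyman test $\phi^{AN}$ is the size-$\alpha$ test based on $\max_{k\le p}Z_k$.

Limits are taken as $p\to\infty$. Statements uniform in $\mu$ are proved along arbitrary sequences $\mu=\mu^{(p)}$, passing to subsequences when convenient. The constants $c,C>0$ do not depend on $p$ or $\mu$. Each specific test below is non-decreasing in the $\|X_j\|^2$, so its power is non-decreasing in the $\|\mu_j\|$. This property is called *monotonicity*.

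A *window* is a bounded non-increasing function $K:(0,\infty)\to[0,\infty)$ such that

$$K(1)>0,\qquad \int_1^\infty K(x)\,x^{-1/2}\,dx<\infty. \tag{2.1}$$

The class $\mathcal W_K$ consists of the finite sums

$$w_j=\sum_i a_i\,e^{-s_i/2}K(je^{-s_i}),\qquad a_i>0,\quad 0\le s_i\le L. \tag{2.2}$$

When $K$ is the indicator of $(0,1]$, these are all the non-zero tapers (1.2). Other examples are the Gaussian window and the smoothing-spline windows $(1+x^{2d})^{-1}$, $d\ge1$. From now on $\beta^*$ and $\mathcal R_p$ refer to $\mathcal W_K$. The largest standardized shift of a statistic in this class is

$$u_p(\mu)=\sup_{w\in\mathcal W_K}\langle w,m\rangle/\|w\|.$$

### 2.2. The logarithmic frequency scale

Dilation becomes translation on the scale $t=\log j$. Write $q_s=q(\cdot-s)$ and $\langle q,g\rangle=\int q\,dg$. All measures are finite, non-negative and compactly supported, and a density is identified with its measure. Put

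$$\kappa(t)=e^{t/2}K(e^t),\qquad a=\sum_ia_i\delta_{s_i},\qquad g_\mu=\sum_{j\le p}j^{-1/2}m_j\,\delta_{\log j}.$$

The taper (2.2) is the restriction to the integers of the non-increasing function $w(x)=x^{-1/2}(\kappa*a)(\log x)$. Hence

$$\langle w,m\rangle=\langle\kappa*a,g_\mu\rangle,\qquad \int_0^L(\kappa*a)^2\le\|w\|^2\le\|\kappa*a\|_2^2. \tag{2.3}$$

The translation-invariant counterpart of $u_p$ is

$$u(g)=\sup_a\ \langle\kappa*a,g\rangle/\|\kappa*a\|_2,$$

the supremum being over finitely supported measures $a\ne0$ on $\mathbb R$.

For a measure $g$ and a function $q\ge0$, define

$$\|g\|_*^2=\sum_{l\in\mathbb Z}g[l,l+1)^2,\qquad [q]=\sum_{l\in\mathbb Z}\ \sup_{|t-l|\le1}q(t).$$

Young's inequality for sequences gives the first inequality below. The second follows by duality, since $\|g\|_*\le\|g\|_2$ for densities.

$$\langle q*a,g\rangle\le[q]\,\|a\|_*\|g\|_*,\qquad \|q*a\|_2\le[q]\,\|a\|_*. \tag{2.4}$$

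Since $\kappa(t)\le e^{1/2}\int_{t-1}^t\kappa$, condition (2.1) gives $[\kappa]<\infty$. Also $g_\mu[t,t+1]\le e^{1/2}f^*$, so that

$$\sup_s\,\langle q_s,g_\mu\rangle\le C[q]f^*. \tag{2.5}$$

**Lemma 2.1.** (i) *One has $\|a\|_*\le C\|\kappa*a\|_2$ and $c\|g\|_*\le u(g)\le C\|g\|_*$. For a taper (2.2), $\|a\|_*\le C\|w\|$.*

(ii) *Uniformly in $\mu$, $\ u_p(\mu)\le(1+o(1))\,u(g_\mu)+Cf^*\log L$.*

*Proof.* On $[l-1,l]$ the function $\kappa*a$ is at least $e^{-1}K(1)\,a[l,l+1)$. This gives the first inequality and, with (2.4), the upper bound on $u(g)$. For the lower bound take $a=\sum_l g[l,l+1)\delta_{l+1}$. Then $\langle\kappa*a,g\rangle\ge c\|g\|_*^2$ and $\|\kappa*a\|_2\le C\|g\|_*$.

The atoms in $[l,l+1)$ contribute at least $e^{-(l+1)/2}K(1)a[l,l+1)$ to each $w_j$ with $j\le e^l$. Their contribution to $w$ therefore has squared norm at least $c\,a[l,l+1)^2$. The contributions are non-negative vectors, so summing over $l$ completes (i).

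For (ii), let $\|w\|=1$ and let $a'$ be the restriction of $a$ to $S$. By (i), the rest of $a$ has mass $O(\log L)$, so by (2.5) it adds $O(f^*\log L)$ to $\langle w,m\rangle$. Outside $[0,L]$, the function $\kappa*a'$ equals $q*a'$ with $q(t)=\kappa(t)1\{|t|\ge9\log L\}$, and $[q]\to0$. Thus (2.3) and (2.4) give $\|\kappa*a'\|_2\le1+o(1)$. □

### 2.3. The power of a taper

**Lemma 2.2.** *Let $w$ be a sequence of tapers with $\|w\|=1$. Write $\Delta=\langle w,m\rangle$, and let $P$ be the power at $\mu$ of the size-$\alpha$ test based on $Q_w$.*

(i) *If $w_1\to0$ or $\Delta\to0$, then $P=\Phi(\Delta-z_\alpha)+o(1)$.*

(ii) *If $w\in\mathcal W_K$ and $f^*\to0$, then $P\le\Phi(u_p(\mu)-z_\alpha)+o(1)$.*

*Proof.* Put $V_j=(\|e_j\|^2-\nu)/\sqrt{2\nu}$. The standardized statistic is $\sum w_jV_j+\Delta+\zeta$, where $\zeta$ is centered with variance at most $C\sum w_j^2m_j\le Cw_1\Delta$. If $w_1\to0$, Lyapunov's theorem gives (i). In general, $\sum w_jV_j$ is a quadratic polynomial in Gaussian variables with unit variance. It therefore falls in any interval of length $\epsilon$ with probability at most $C\sqrt\epsilon$ (Carbery and Wright, 2001). This settles the case $\Delta\to0$, and shows that every limit law of $\sum w_jV_j$ is continuous.

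In (ii) one may assume $u_p(\mu)\to u<\infty$. Choose $j_0\to\infty$ with $j_0\le p$ and $j_0f^*\to0$. Since $w_j\le j^{-1/2}$,

$$\sum w_j^2m_j\le\sqrt{j_0}\,f^*+\Delta/\sqrt{j_0}\to0,$$

so $\zeta$ is negligible. Write $w=w'+w''$, where $w'$ collects the terms of (2.2) with $s_i<2\log j_0$. Lemma 2.1(i) and (2.5) give $\langle w',m\rangle\le Cf^*\log j_0\to0$ and $w''_j\le C/j_0$. With $v^2=\sum_{j>j_0}w_j^2$ it follows that $\|w''\|^2\le v^2+o(1)$, and hence $\Delta\le uv+o(1)$.

Along a subsequence, $v$ and $\Delta$ converge, $\sum_{j\le j_0}w_jV_j$ converges in law to some $H$, and the remaining sum converges in law to an independent $vZ$, with $Z$ standard normal. The limiting power is $P(H+vZ+\Delta>x)$, where $P(H+vZ>x)=\alpha$. If $v=0$, then $\Delta=0$. Otherwise this is the power of a randomized level-$\alpha$ test of $N(0,1)$ against $N(\Delta/v,1)$, and the Neyman–Pearson lemma bounds it by $\Phi(u-z_\alpha)$. □

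## 3. The price of competing with the best taper

### 3.1. A class of Bayes tests

The prior under which the $\mu_j$ are independent $N(0,\tau_jI_\nu)$ has likelihood ratio

$$\Lambda=\prod_{j\le p}(1+\tau_j)^{-\nu/2}\exp\Big\{\frac{\tau_j\|X_j\|^2}{2(1+\tau_j)}\Big\}. \tag{3.1}$$

A *profile* is a compactly supported function $h\ge0$ of bounded variation with $\int h>0$. Let $\Lambda(h,s)$ denote (3.1) with

$$\tau_j=\sqrt{2/(\nu j)}\ h(\log j-s). \tag{3.2}$$

A *mixture* $\pi$ is a finite list of profiles $h_i$ with weights $\pi_i>0$. Define $|\pi|=\sum\pi_i$, $\ \ell(\pi)=\sum\pi_i\int h_i$, and

$$J(h,h')=\int_{\mathbb R}\big(e^{\langle h,h'_s\rangle}-1\big)\,ds,\qquad \mathcal E(\pi)=\sum_{i,i'}\pi_i\pi_{i'}J(h_i,h_{i'}),\qquad B(I)=\sum_i\pi_i\int_I\Lambda(h_i,s)\,ds .$$

**Lemma 3.1.** *Fix $\pi$. Under the null hypothesis, for intervals $I\subset S$ with $|I|\to\infty$, the variable $B(I)$ has mean $|\pi||I|$, variance $(\mathcal E(\pi)+o(1))|I|$ and fourth central moment $O(|I|^2)$. It is asymptotically normal.*

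*Proof.* For $s\in S$ and large $p$, the variances (3.2) are supported on $L^8\le j\le p$. They satisfy $\tau_j\le CL^{-4}$ and $\sum\tau_j^2\le C$. Direct integration gives

$$E_0\Lambda\Lambda'=\prod_j(1-\tau_j\tau_j')^{-\nu/2},\qquad E_0\Lambda^4=\prod_j\{(1+\tau_j)^3(1-3\tau_j)\}^{-\nu/2}\le C.$$

By Riemann approximation for functions of bounded variation, $E_0\Lambda(h,s)\Lambda(h',s')=\exp\{\langle h_s,h'_{s'}\rangle+o(1)\}$ uniformly on $S$. Once $|s-s'|$ exceeds a constant, the two factors involve disjoint sets of frequencies. Splitting $I$ into unit intervals thus writes $B(I)$ as a sum of finitely dependent variables with bounded fourth moments. The moment statements follow, and asymptotic normality follows from the central limit theorem for such arrays (Berk, 1973). □

The statistic $B([0,L])$ accumulates weak evidence over many scales. A second term handles strong evidence at a single scale. Let $b_k=\{2\log(2+\log k)\}^{1/2}$ and $t_k=b_k\sqrt{2/(\nu k)}$, and let $\Lambda_k$ be (3.1) with $\tau_j=t_k1\{j\le k\}$. Put $\omega_k=\log(1+1/k)$ for $k<p$, and $\omega_p=1$. The test statistic and its standardization are

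$$B_\pi=B([0,L])+B^+,\qquad B^+=\frac{\sqrt L}{(\log L)^2}\sum_{k\le p}\frac{\omega_k\Lambda_k}{2+\log k},\qquad T_\pi=\frac{B_\pi-|\pi|L}{\sqrt{\mathcal E(\pi)L}}. \tag{3.3}$$

Up to a constant factor, $B_\pi$ is the Bayes factor of a proper prior. Let $\phi_\pi$ be the size-$\alpha$ test that rejects when it is large.

The power of this test is controlled by the following functional. For $A\ge1$ put

$$\psi_A(y)=\min\{e^y-1,\ A(y+y^2)\},\qquad D_{\pi,A}(g)=\sum_i\pi_i\int_{\mathbb R}\psi_A(\langle h_{i,s},g\rangle)\,ds .$$

The ratio $\psi_A(y)/y$ is non-decreasing and at least one. Consequently

$$D_{\pi,A}\Big(\sum_lg_l\Big)\ge\sum_lD_{\pi,A}(g_l),\qquad D_{\pi,A}(g)\ge\ell(\pi)\,g(\mathbb R). \tag{3.4}$$

**Proposition 3.2.** *Fix $\pi$ and $A$.*

(i) *Under the null hypothesis, $T_\pi$ converges in law to $N(0,1)$.*

(ii) *If $P_\mu\{\max_kZ_k\ge(1+\eta)b\}\to1$ for some $\eta>0$, then $T_\pi\to\infty$ in probability. This applies whenever $f^*\ge2b$.*

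(iii) *For each $x$, uniformly in $\mu$,*

$$P_\mu(T_\pi>x)\ge\Phi\Big(\frac{D_{\pi,A}(g_\mu)}{\sqrt{\mathcal E(\pi)L}}-x\Big)-o(1). \tag{3.5}$$

*Proof.* The difference $B_\pi-B(S)$ is non-negative, with null mean $O(\log L+\sqrt L/\log L)=o(\sqrt L)$. So (i) follows from Lemma 3.1.

For (ii), the inequality $\log(1+t)-t/(1+t)\le t^2/2$ gives

$$\log\frac{\Lambda_k}{2+\log k}\ \ge\ \frac{b_k}{1+t_k}\,(Z_k-b_k-t_kb_k).$$

Here $t_k$ and $t_kb_k$ are bounded, and $1\le b_k\le b+o(1)$. For large $p$, the right side therefore exceeds $c\eta b$ whenever $Z_k\ge(1+\eta/2)b$.

Let $k_1$ be the first index with $Z_k\ge(1+\eta)b$, and put $\delta=1/\log L$. Given the data up to $k_1$, the later $\|X_j\|^2$ are independent and stochastically at least $\chi^2_\nu$. By Kolmogorov's inequality, with conditional probability at least $2-e^\delta$,

$$Z_k\ge e^{-\delta/2}(Z_{k_1}-1)\quad\text{for all }k_1\le k\le\min(p,e^\delta k_1).$$

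The $\omega_k$ of these indices sum to at least $\delta$. Hence, with probability tending to one, $B^+/\sqrt L\ge e^{c\eta b}/(\log L)^3$, and this bound diverges. By monotonicity $B(S)\ge|\pi|L-O_P(\sqrt L)$, so $T_\pi\to\infty$. If $f^*\ge2b$, the maximizing index has $Z_k=f^*+O_P(\sqrt{f^*})$, and the hypothesis holds with $\eta=1/2$.

In (iii) it now suffices to treat $f^*\le2b$. Fix $i$ and $s\in S$. Let $y=\langle h_{i,s},g_\mu\rangle=\frac12\sum\tau_j\|\mu_j\|^2$, which is $O(b)$ by (2.5). Let $\Lambda^0$ be $\Lambda=\Lambda(h_i,s)$ evaluated at the errors alone. Then

$$\Lambda=\Lambda^0e^{y+\zeta}\ge\Lambda^0\{1+\psi_A(y)\}(1-|\zeta|),\qquad \zeta=\sum_j\frac{\tau_j}{1+\tau_j}\Big(\mu_j^Te_j-\frac{\tau_j\|\mu_j\|^2}2\Big).$$

Since $\tau_j\le CL^{-4}$, one has $E\zeta^2\le CbL^{-4}$. After integration over $S$, the terms containing $|\zeta|$ have expectation $O(b^{5/2}/L)$. Thus

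$$B_\pi\ge B^0(S)+H-o_P(1),\qquad H=\sum_i\pi_i\int_S\Lambda^0(h_i,s)\,\psi_A(\langle h_{i,s},g_\mu\rangle)\,ds,$$

where $B^0(S)$ has the null law of $B(S)$. Write $D=D_{\pi,A}(g_\mu)$. The mean of $H$ is $D-O(b^2\log L)$, and by finite dependence its variance is $O(b^2D)$. Therefore $H=D+o_P(D+\sqrt L)$, and Lemma 3.1 gives (3.5). □

The variances of the Fourier components are usually estimated. The next corollary covers this case when the residual degrees of freedom are at least $(\log p)^3$.

**Corollary 3.2.1.** *Replace each $\|X_j\|^2$ in (3.3) by $\rho_j\|X_j\|^2$, where the $\rho_j\sim(d-2)/\chi^2_d$ are independent of one another and of $X$. If $d\ge L^3$, then statements* (i) *and* (iii) *of Proposition 3.2 remain true.*

*Proof.* Suppose $f^*\le2b$. The martingale $M_k=\sum_{j\le k}(\rho_j-1)\|X_j\|^2$ has variance at most $Ckb^2/d$. Doob's inequality on dyadic blocks gives $\max_k|M_k|/\sqrt k=O_P(b/L)$. Each log-likelihood ratio in (3.3) is a constant plus $\sum\lambda_j\|X_j\|^2$, where $\sum_k\sqrt k\,|\lambda_k-\lambda_{k+1}|\le Cb$ with $\lambda_{p+1}=0$. By summation by parts, $\log B_\pi$ changes by $O_P(b^2/L)$. The cutoff for $B_\pi$ has order $L$, so this amounts to changing $x$ by $o_P(1)$. If $f^*>2b$, use monotonicity to reduce to $f^*=2b$, where $T_\pi\to\infty$. □

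### 3.2. A variational problem

Call a mixture *normalized* if $\sum\pi_iu(h_i)^2=1$, and define

$$c_K=\inf\{\mathcal E(\pi):\ \pi\text{ normalized}\}. \tag{3.6}$$

The kernel $J$ is positive semidefinite, because it is the limit as $R\to\infty$ of $R^{-1}\int_0^R\int_0^R(e^{\langle h_s,h'_{s'}\rangle}-1)\,ds\,ds'$. Hence $J(h,h')=\langle\Psi(h),\Psi(h')\rangle$ for a map $\Psi$ into a Hilbert space. In these terms, $c_K$ is the squared distance from the origin to the convex hull of the vectors $\Psi(h)/u(h)^2$.

A near-minimizer in (3.6) need not itself give a good test, since $\|\Psi(h)\|/u(h)^2$ is unbounded. The ratio is large for signals that are very long, very weak, very strong or very rough. The next proof treats these four cases.

**Lemma 3.3.** *The constant $c_K$ is positive and finite. There is $c_0>0$, depending only on $K$, such that for every $\epsilon\in(0,1)$ some mixture $\pi$ and some $A$ satisfy*

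$$\mathcal E(\pi)\le(1+\epsilon)c_K,\qquad \ell(\pi)\ge c_0,\qquad D_{\pi,A}(g)\ge(1-\epsilon)\,c_K\,u(g)^2\quad\text{for every measure }g.$$

*Proof.* Finiteness is clear. Let $\chi$ be the indicator of $[0,2]$. Lemma 2.1(i) gives $u(h)^2\le C\int\langle\chi_s,h\rangle^2ds$. Also $y^2\le\lambda(e^y-1)+6y/\lambda$ for all $y,\lambda>0$. By the Cauchy–Schwarz inequality for $J$, every normalized mixture therefore satisfies $1\le C\{\lambda\sqrt{\mathcal E(\pi)}+\ell(\pi)/\lambda\}$. Optimizing over $\lambda$ gives

$$\ell(\pi)\sqrt{\mathcal E(\pi)}\ge c. \tag{3.7}$$

Since $e^y-1\ge y$ implies $\mathcal E(\pi)\ge\ell(\pi)^2$, this shows $c_K>0$. Now fix $\delta\in(0,1/4)$.

*Step 1: localization.* Given $g$, choose $a$ with $\|\kappa*a\|_2=1$ and $\langle\kappa*a,g\rangle\ge(1-\delta)u(g)$. Partition $\mathbb R$ into intervals of length $R$ with a uniformly random origin, and let $a_l,g_l$ be the restrictions to the $l$th interval. Points at distance $|t|$ are separated with probability $\min(1,|t|/R)$. By (2.4) and Lemma 2.1(i),

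$$E\sum_{l\ne l'}\langle\kappa*a_l,g_{l'}\rangle\le C\big[\kappa\cdot\min(1,|\cdot|/R)\big]\,u(g).$$

By dominated convergence, $R$ can be fixed, independently of $g$, so that the right side is at most $\delta u(g)$. Non-negativity gives $\sum_l\|\kappa*a_l\|_2^2\le1$. Hence, for some origin,

$$(1-2\delta)u(g)\le\sum_l\langle\kappa*a_l,g_l\rangle\le\Big\{\sum_lu(g_l)^2\Big\}^{1/2}.$$

By (3.4) and translation invariance, it suffices to treat $g$ supported on $[0,R]$, at the cost of a factor $(1-2\delta)^2$. For such $g$, with total mass $M$, Lemma 2.1(i) gives $c_1M^2\le c_Ku(g)^2\le C_1M^2$ for constants $c_1,C_1>0$.

*Step 2: very small or very large mass.* Include in $\pi$ the profile $h_0=1_{[0,R+1]}$, with a weight $\pi_0>0$ such that $\pi_0\|\Psi(h_0)\|\le\delta$. Since $\langle h_{0,s},g\rangle=M$ for $-1\le s\le0$, it contributes at least $\pi_0\psi_A(M)$ to $D_{\pi,A}(g)$. There are $0<M_0<M_1$ such that this contribution is at least $C_1M^2$ whenever $M\notin[M_0,M_1]$ and $A\ge\max(1,C_1/\pi_0)$.

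*Step 3: moderate mass.* Suppose $M\in[M_0,M_1]$, and consider the profile $\bar g(t)=\delta^{-1}g[t,t+\delta]$. Because $e^{-t/2}(\kappa*a)(t)$ is non-increasing, $u(\bar g)\ge e^{-\delta/2}u(g)$. The functions $\bar g$ are uniformly bounded and supported on $[-\delta,R]$, while $u(g)$ is bounded below. So $\|\Psi(\bar g)\|\le C_2u(g)^2$ for some $C_2\ge1$.

Let $v$ be the point of least norm in the closed convex hull of the $\Psi(h)/u(h)^2$. Then $\|v\|^2=c_K$, and $\langle v,\Psi(h)\rangle\ge c_Ku(h)^2$ for every profile $h$. Choose a normalized mixture $(\pi_i,h_i')_{i\ge1}$ with $\|\sum\pi_i\Psi(h_i')-v\|\le\delta/C_2$. It satisfies

$$\sum_{i\ge1}\pi_iJ(h_i',\bar g)\ge(e^{-\delta}c_K-\delta)\,u(g)^2. \tag{3.8}$$

Now transfer the smoothing from the signal to the profiles. Set $h_i(t)=\delta^{-1}\int_{t-\delta}^th_i'$, so that $\langle h_{i,s},g\rangle=\langle h'_{i,s},\bar g\rangle$. Take $A$ large enough for Step 2, and so that $\psi_A(y)=e^y-1$ for $y\le M_1\max_i\sup h_i$. The contribution of $(\pi_i,h_i)_{i\ge1}$ to $D_{\pi,A}(g)$ is then the left side of (3.8).

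*Step 4: conclusion.* The function $s\mapsto\langle h_i,h_{i',s}\rangle$ is an average of translates of $s\mapsto\langle h_i',h'_{i',s}\rangle$. Jensen's inequality gives $J(h_i,h_{i'})\le J(h_i',h'_{i'})$. The full mixture $\pi=(\pi_i,h_i)_{i\ge0}$ thus has $\sqrt{\mathcal E(\pi)}\le\sqrt{c_K}+2\delta$. Smoothing preserves integrals, so (3.7), applied to $(\pi_i,h_i')$, gives $\ell(\pi)\ge c/(\sqrt{c_K}+1)$. Taking $\delta$ small completes the proof. □

### 3.3. The main theorem

**Theorem 3.4.** *Assume the Gaussian model (1.1). Fix $\alpha\in(0,1)$ and a window $K$.*

(i) *There are size-$\alpha$ Bayes tests $\phi^B_p$ of the form (3.3) such that, uniformly over all $\mu\in\mathbb R^{\nu p}$,*

$$E_\mu\phi_p^B\ \ge\ \Phi\Big(\sqrt{c_K/L}\ u_p(\mu)^2-z_\alpha\Big)-o(1).$$

(ii) *For every $\gamma>0$ and every sequence of level-$\alpha$ tests $\phi_p$,*

$$\limsup_{p\to\infty}\ \inf\{E_\mu\phi_p:\ u_p(\mu)^2\ge\gamma\sqrt L\}\ \le\ \Phi(\gamma\sqrt{c_K}-z_\alpha).$$

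*Proof.* Let $\pi^{(i)}$ be given by Lemma 3.3 with $\epsilon=1/i$, for $i\ge3$. If $f^*\ge2b$, the power of $\phi_{\pi^{(i)}}$ tends to one. Otherwise Lemma 2.1(ii) gives $u(g_\mu)^2\ge(1-o(1))u_p(\mu)^2-o(\sqrt L)$. By Proposition 3.2, there is $p_i$ such that, for all $p\ge p_i$ and all $\mu$,

$$E_\mu\phi_{\pi^{(i)}}\ge\Phi\big((1-2/i)\sqrt{c_K/L}\,u_p(\mu)^2-z_\alpha\big)-1/i .$$

Take the $p_i$ increasing, and let $\phi^B_p=\phi_{\pi^{(i)}}$ for $p_i\le p<p_{i+1}$. This proves (i), and the conclusion persists if the $p_i$ are enlarged.

For (ii), fix $\epsilon\in(0,1)$ and a normalized $\pi$ with $\mathcal E(\pi)\le c_K+\epsilon$. Divide $S$ into $N=\lceil(1+\epsilon)\gamma|\pi|\sqrt L\rceil$ equal intervals. Trim a length $L^{1/4}$ from both ends of each, leaving $I_1,\dots,I_N$ with $|I_l|\sim L/N$. Independently for each $l$, draw $i(l)$ with probabilities $\pi_i/|\pi|$, draw $s(l)$ uniformly on $I_l$, and draw a Gaussian signal with the variances (3.2) for $(h_{i(l)},s(l))$. Let $\mu$ be the sum of these $N$ signals.

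For large $p$, different $l$ involve disjoint sets of frequencies. The likelihood ratio of this prior is therefore $\prod_l(1+\Xi_l)$, where $\Xi_l=B(I_l)/(|\pi||I_l|)-1$. Under the null hypothesis the $\Xi_l$ are independent and centered, and Lemma 3.1 gives

$$\sum_lE_0\Xi_l^2\to\sigma^2=(1+\epsilon)^2\gamma^2\mathcal E(\pi),\qquad \sum_lE_0\Xi_l^4=O(N^3/L^2)\to0 .$$

The log-likelihood ratio is then $\sum\Xi_l-\sigma^2/2+o_P(1)$, which converges in law to $N(-\sigma^2/2,\sigma^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of $\phi_p$ under the prior is at most $\Phi(\sigma-z_\alpha)+o(1)$.

Since $\epsilon$ is arbitrary, it remains to show that the following holds with prior probability tending to one:

$$\text{some }w\in\mathcal W_K\text{ has }\quad\|w\|=1,\quad w_1\le1/L,\quad\langle w,m\rangle^2\ge\gamma\sqrt L. \tag{3.9}$$

Choose finitely supported measures $a^{(i)}$ with $\|\kappa*a^{(i)}\|_2=u(h_i)$ and $\langle\kappa*a^{(i)},h_i\rangle\ge(1-\epsilon/4)u(h_i)^2$. Let $a$ be the sum over $l$ of $a^{(i(l))}$ translated by $s(l)$. For large $p$ it is supported on $[0,L]$, so it defines a taper $w\in\mathcal W_K$, and $\|a\|_*^2\asymp N$.

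The function $q(t)=\langle\kappa,\kappa_t\rangle$ has $[q]\le C[\kappa]\int\kappa<\infty$. Apply (2.4) to its restriction to $|t|\ge L^{1/4}$. This shows that the cross terms between different $l$ contribute $o(N)$ to $\|\kappa*a\|_2^2$. Since $Eu(h_{i(l)})^2=1/|\pi|$, the law of large numbers gives

$$\|w\|^2\le(1+o_P(1))N/|\pi|.$$

Next, pair the $l$th piece of $\kappa*a$ with the $l$th signal. Given $i(l)=i$ and $s(l)=s$, that signal has $Em_j=j^{-1/2}h_i(\log j-s)$. The pairing therefore has conditional mean $\langle\kappa*a^{(i)},h_i\rangle+o(1)$ and conditional variance $o(1)$. All other pairings are non-negative, so

$$\langle w,m\rangle\ge(1-\epsilon/4-o_P(1))N/|\pi| .$$

Finally, $(1-\epsilon/4)^2(1+\epsilon)>1$, $\ w_1\le CNL^{-4}$, and $\|w\|\ge c\|a\|_*\ge c$. Normalizing $w$ gives (3.9). □

**Corollary 3.4.1.** *Under the assumptions of Theorem 3.4, for each $\beta\in(\alpha,1)$,*

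$$\inf_\phi\mathcal R_p(\phi)\ \sim\ \mathcal R_p(\phi^B_p)\ \sim\ r_p:=z^{-1/2}(L/c_K)^{1/4},$$

*where the infimum is over all level-$\alpha$ tests.*

*Proof.* By monotonicity of the taper tests, if a value $r$ satisfies the condition in (1.3), so does every larger value. Multiplying $\mu$ by $\sqrt r$ multiplies $m$, $f^*$ and $u_p$ by $r$.

Let $r=(1+\epsilon)r_p$, and suppose the best taper power at $\mu$ is at least $\beta$. If $f^*$ is bounded away from zero, then eventually $rf^*\ge2b$, and the power of $\phi_p^B$ at $\sqrt r\mu$ tends to one. (For this, enlarge the $p_i$ so that $\phi_{\pi^{(i)}}$ has power at least $1-1/i$ whenever $f^*\ge2b$.) If $f^*\to0$, Lemma 2.2(ii) gives $u_p(\mu)\ge z-o(1)$. By Theorem 3.4(i), the lower limit of the power at $\sqrt r\mu$ is then at least $\Phi((1+\epsilon)^2z-z_\alpha)>\beta$. Hence $\mathcal R_p(\phi_p^B)\le r$ eventually.

Now let $r=(1-\epsilon)r_p$, and define $\gamma$ by $\gamma\sqrt L=\{(1+\epsilon)rz\}^2$. Then $\gamma\sqrt{c_K}=(1-\epsilon^2)^2z<z$. By the proof of Theorem 3.4(ii), for large $p$ every level-$\alpha$ test has power below $\beta$ at some $\mu$ satisfying (3.9). At $\mu/\sqrt r$, the taper in (3.9) has shift at least $(1+\epsilon)z$, so its power eventually exceeds $\beta$ by Lemma 2.2(i). Hence every price is eventually at least $r$. □

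## 4. Comparisons among high-dimensional tests

Write $Z_k=Z_k^0+f_k+\zeta_k$, where $Z_k^0$ is computed from the errors and $\zeta_k=2\sum_{j\le k}\mu_j^Te_j/\sqrt{2\nu k}$. Three facts will be used.

**(a)** By Darling and Erdős (1956), $b\max_{k\le p}Z_k^0-d_p$ has a Gumbel limit, for constants $d_p\sim b^2$. So the cutoff of $\phi^{AN}$ is asymptotic to $b$, and changing it by $o(1/b)$ changes the size by $o(1)$. Also $\max_{k<L^8}Z_k^0=o_P(b)$.

**(b)** By Komlós, Major, and Tusnády (1976), there is a coupling with a centered stationary Gaussian process $U$, of covariance $e^{-|t|/2}$, under which $\sup_k|Z_k^0-U(\log k)|<\infty$ almost surely. Gaussian concentration gives $P(\sup_{[0,1]}U>C+x)\le e^{-x^2/2}$ for $x>0$. It also gives $\mathrm{Var}\max_k\{U(\log k)+x_k\}\le1$ for any finite set of indices and constants $x_k$ (Boucheron, Lugosi, and Massart, 2013).

**(c)** Doob's inequality on dyadic blocks gives $E\max_{k\ge k_0}\zeta_k^2\le Cf^*/\sqrt{k_0}$. If $f^*=O(b)$, then $\max_k|\zeta_k|=o_P(b)$ and $\max_{k\ge L^8}|\zeta_k|=o_P(1/b)$.

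### 4.1. The price of tapering and of truncation

The first statement below expresses, in terms of (1.3), the obstruction behind Spitzner's lower bound. Compare also the maximin contrasts of Abelson and Tukey (1963).

**Theorem 4.1.** *Under the assumptions of Corollary 3.4.1, there is $c>0$ such that the following hold for all large $p$.*

(i) *Every size-$\alpha$ test based on a fixed taper (1.2) has price at least $c\sqrt L$.*

(ii) *The adaptive Neyman test has price at least $c\sqrt{L/\log L}$.*

*Moreover, along some alternatives with decreasing $\|\mu_j\|$, the power of $Q^{OPT}$ tends to one while that of $\phi^{AN}$ tends to $\alpha$.*

*Proof.* Let $v^{(k)}_j=k^{-1/2}1\{j\le k\}$, and let $k$ range over the powers of two in $[\sqrt p,p]$. The number of these vectors has order $L$, and their sum has norm $O(\sqrt L)$. Any taper with $\|w\|=1$ therefore has $\langle w,v^{(k)}\rangle\le C/\sqrt L$ for one of them. Take $m=C_0v^{(k)}$. For a large constant $C_0$, the taper $K(j/k)$ has power above $\beta$ by Lemma 2.2(i). By the same lemma, the power of $Q_w$ at $\sqrt r\mu$ tends to $\alpha$ whenever $r=o(\sqrt L)$. This proves (i).

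Next take $m_j=C_0(jL)^{-1/2}$. The taper defined by $a=\sum_{L/2\le l\le L}\delta_l$ has $\|w\|\asymp\sqrt L$, $\ w_1\to0$ and $\langle w,m\rangle\ge cC_0\sqrt L$. Its power exceeds $\beta$ if $C_0$ is large. At $\sqrt r\mu$, however, $f^*\le2C_0r/\sqrt L$, which is $o(1/b)$ if $r=o(\sqrt{L/\log L})$. Facts (a) and (c) then show that the power of $\phi^{AN}$ tends to $\alpha$, proving (ii). If also $r\to\infty$, the standardized shift of $Q^{OPT}$ is asymptotic to $C_0r$, and its power tends to one. □

So the advantage of tapering over truncation is, for some alternatives, a first-order effect that persists as $p\to\infty$.

### 4.2. Comparison at every alternative

**Theorem 4.2.** *The tests $\phi_p^B$ of Theorem 3.4 and Corollary 3.4.1 can be chosen to have the following further properties.*

(i) *For every $\eta\in(0,1-\alpha)$,*

$$\inf\big\{E_{\sqrt{1+\eta}\,\mu}\,\phi^B_p:\ E_\mu\phi^{AN}\ge\alpha+\eta\big\}\to1 .$$

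(ii) *There is $C_K<\infty$ such that $E_{\sqrt{C_K}\,\mu}\,\phi_p^B\ge E_\mu\phi^{OPT}-o(1)$ uniformly in $\mu$, where $\phi^{OPT}$ is the size-$\alpha$ test based on $Q^{OPT}$.*

*Proof.* It suffices to prove both statements for each fixed mixture $\pi^{(i)}$, with $C_K$ independent of $i$. One can then enlarge $p_i$ so that they hold to within $1/i$, with $\eta=1/i$, for all $p\ge p_i$. Larger $\eta$ are covered by monotonicity.

The standardized shift of $Q^{OPT}$ is $g_\mu(\mathbb R)/(\sum_{j\le p}j^{-1})^{1/2}$. So (ii) follows from Lemma 2.2(i), (3.4), (3.5) and Lemma 3.3, with $C_K=\sqrt{2c_K}/c_0$.

For (i), suppose $E_\mu\phi^{AN}\ge\alpha+\eta$. If $f^*\ge2b$, or if $g_\mu(\mathbb R)/\sqrt L\to\infty$, then Proposition 3.2 and (3.4) already give power tending to one. Assume therefore that $f^*<2b$ and $g_\mu(\mathbb R)\le C\sqrt L$.

The function $s\mapsto e^{-s/2}\sum_{j\le\min(p,e^s)}m_j$ has integral $2g_\mu(\mathbb R)$. It is at least $f_k/e$ on $[l+1,l+2]$ when $\log k\in[l,l+1)$. Hence the logarithms of the indices in

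$$\mathcal A=\{k\le p:\ k<L^8\ \text{ or }\ f_k>b^{-2}\}$$

lie in $O(b^2\sqrt L)$ unit intervals. Since $(3/4)^2>1/2$, fact (b) and a union bound give $\max_{\mathcal A}Z_k^0\le3b/4$ with probability tending to one.

Outside $\mathcal A$, fact (c) gives $Z_k\le Z_k^0+o_P(1/b)$ uniformly. By (a), these indices cause rejection with probability at most $\alpha+o(1)$. So with probability at least $\eta-o(1)$, some $k\in\mathcal A$ has $Z_k^0+f_k\ge(1-o(1))b$, and this $k$ has $f_k\ge b/5$.

Let $M=\max\{Z_k^0+f_k:\ f_k\ge b/5\}$. By (b), $M$ differs from a deterministic sequence by $O_P(1)$. It exceeds $(1-o(1))b$ with probability bounded away from zero, so in fact $M\ge b-o_P(b)$. Under $\sqrt{1+\eta}\,\mu$, each $f_k$ in this maximum increases by at least $\eta b/5$. Hence $\max_kZ_k\ge(1+\eta/6)b$ with probability tending to one, and Proposition 3.2(ii) applies. □

### 4.3. An explicit test

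For $\lambda,R>0$, let $\phi_{\lambda,R}$ be the test (3.3) built from the single profile

$$h(t)=\sqrt{5\lambda}\,e^{\lambda t}\,1\{-R\le t\le0\},$$

with weight one. When $\lambda=3/2$, the prior variances at bandwidth $x=e^s$ are $\tau_j=\sqrt{15/\nu}\,j\,x^{-3/2}$ for $e^{-R}x\le j\le x$. Within each band they increase with frequency.

**Proposition 4.3.** *Let $\mathcal W_K$ be the class of all non-increasing tapers.*

(i) *The constant satisfies $1.12\le c_K\le2.12$.*

(ii) *The test $\phi_{3/2,5}$ satisfies the bound in Theorem 3.4(i) with $1.12$ in place of $c_K$. Its price is asymptotically at most $1.18$ times the minimum.*

(iii) *Uniformly over $\mu$ with non-increasing $\|\mu_j\|$, the test $\phi_{1/2,12}$ satisfies that bound with $2.6$ in place of $c_K$. Such alternatives are therefore not least favorable.*

*Proof.* Since $\langle h,h_s\rangle\le2.5\,e^{-\lambda|s|}$,

$$J(h,h)\le\frac2\lambda\sum_{i\ge1}\frac{2.5^i}{i\cdot i!}\le\frac{11.161}{\lambda}. \tag{4.1}$$

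Let $G_\lambda(s)=\int_{t\le s}e^{\lambda(t-s)}g(dt)$. For almost all $s$, $\ \langle h_s,g\rangle=\sqrt{5\lambda}\,\{G_\lambda(s)-e^{-\lambda R}G_\lambda(s-R)\}$. The minimum of $(e^y-1)/y^2$ over $y>0$ exceeds $1.544$, so

$$D_{\pi,2}(g)\ge7.72\,\lambda\,(1-e^{-\lambda R})^2\,\|G_\lambda\|_2^2. \tag{4.2}$$

Take $\lambda=3/2$. The next step is to show that $u(g)\le2\|G_\lambda\|_2$. Here $\kappa(t)=e^{t/2}1\{t\le0\}$. Given $W=\kappa*a$, let $\overline W(t)=\sup_{v\le t}W(v)e^{-\lambda(t-v)}$. This is a continuous majorant of $W$, made of finitely many exponential pieces, which vanishes at $\pm\infty$. On each piece, either $\overline W=W$ and $\overline W'=W/2$, or $\overline W'=-\lambda\overline W$. Thus $\lambda\overline W+\overline W'$ equals $2W$ or $0$. Since $\int\overline W\,\overline W'=0$, integration by parts and the Cauchy–Schwarz inequality give

$$\langle W,g\rangle\le\langle\overline W,g\rangle=\int(\lambda\overline W-\overline W')\,G_\lambda\le\|\lambda\overline W+\overline W'\|_2\|G_\lambda\|_2\le2\|W\|_2\|G_\lambda\|_2 .$$

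With $R=5$, (4.1) and (4.2) now give $J(h,h)\le7.441$ and $D_{\pi,2}(g)\ge2.89\,u(g)^2$. Every normalized mixture $\pi'$ thus has $\sum\pi_i'J(h_i',h)\ge2.89$. By the Cauchy–Schwarz inequality, $\mathcal E(\pi')\ge2.89^2/7.441>1.12$. In the other direction, $u(h)\ge\langle\kappa,h\rangle=\sqrt{7.5}\,(1-e^{-10})/2$, so $c_K\le J(h,h)/u(h)^4<2.12$. This proves (i).

The power bound in (ii) follows from (3.5) and Lemma 2.1(ii), as in Theorem 3.4. The statement on the price follows as in Corollary 3.4.1, because $(2.12/1.12)^{1/4}<1.18$.

For (iii), one may assume $f^*\le2b$. If $m$ is non-increasing, then $m_j\le f^*/\sqrt j$, and for $g=g_\mu$,

$$\|G_{1/2}\|_2^2=\sum_{j,j'}\frac{m_jm_{j'}}{\max(j,j')}\ge\sum_j\frac{2j-1}{j}\,m_j^2\ge2u_p(\mu)^2-O(b^2).$$

With $R=12$, this gives $D_{\pi,2}(g_\mu)\ge7.68\,u_p(\mu)^2-O(b^2)$ and $J(h,h)\le22.33$. Since $7.68^2/22.33>2.6$, the claim follows from (3.5). □

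## 5. Concluding discussion

Measured against the best taper for each alternative, a fixed taper and the adaptive Neyman test are both inefficient, for opposite reasons. A fixed taper dilutes a signal confined to one scale. The adaptive Neyman test fails to accumulate a signal spread over all scales. The least favorable alternatives lie between these extremes, occupying about $\sqrt{\log p}$ of the $\log p$ scales with bounded strength at each. Averaging likelihood ratios over scales treats them optimally, and one such test is also asymptotically never less efficient than the adaptive Neyman test.

Three limitations remain. First, no closed form for $c_K$ has been obtained, and the exactly optimal test is defined through near-minimizers of (3.6). The fully explicit test of Section 4.3 is shown only to be within 18% of optimal. Second, the theory assumes independent Gaussian components. Estimated variances are covered to the extent stated in Corollary 3.2.1, but residual correlation across frequencies is not.

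Third, the limits are in $\log p$ and will be approached slowly. For the class of all tapers, with $p=127$, $\alpha=0.05$ and $\beta=0.8$, the right side of (1.4) is below one, so it should not be read as a numerical approximation at such dimensions. The tests (3.3) can be calibrated by simulation at any $p\ge3$, but their finite-sample power has not been studied here.

## References

Abelson, R. P., and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Annals of Mathematical Statistics* **34** 1347-1369.

Aerts, M., Claeskens, G., and Hart, J. D. (2004). Bayesian-motivated tests of function fit and their asymptotic frequentist properties. *Annals of Statistics* **32** 2580-2615.

Andrews, D. W. K., and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* **62** 1383-1414.

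Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Annals of Statistics* **31** 225-251.

Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. *Annals of Probability* **1** 352-354.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8** 233-248.

Cavalier, L., and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics* **10** 247-282.

Darling, D. A., and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* **23** 143-155.

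Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *Journal of the American Statistical Association* **91** 674-688.

Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* **83** 1497-1541.

Fan, J., Zhang, C., and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics* **29** 153-193.

Fromont, M., and Laurent, B. (2006). Adaptive goodness-of-fit tests in a density model. *Annals of Statistics* **34** 680-720.

Gretton, A., Sriperumbudur, B., Sejdinovic, D., Strathmann, H., Balakrishnan, S., Pontil, M., and Fukumizu, K. (2012). Optimal kernel choice for large-scale two-sample tests. *Advances in Neural Information Processing Systems* **25**.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

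Ji, P., and Nussbaum, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

Komlós, J., Major, P., and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **34** 33-58.

Kübler, J. M., Jitkrittum, W., Schölkopf, B., and Muandet, K. (2020). Learning kernel tests without data splitting. *Advances in Neural Information Processing Systems* **33**.

Spitzner, D. J. (2008). A powerful test based on tapering for use in functional data analysis. *Electronic Journal of Statistics* **2** 939-962. arXiv:0801.2224.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* **24** 2477-2498.

Wei, Y., Wainwright, M. J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Annals of Statistics* **47** 994-1024.

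Zheng, Z., and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
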